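# Explicit Queue-Length and Waiting-Time Distributions for the Non-Preemptive M/D/c Priority Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary joint queue-length distribution is derived for the stable M/D/$c$ queue with any number of servers and any number of non-preemptive priority levels. All levels share one constant service time. The joint generating function, the individual probabilities, the waiting-time transforms and the mean waiting times are given as $(c-1)$-fold integrals of elementary functions, without truncation of the state space. The central step is a closed form for the joint density of the residual service times at the moment when the last free server is taken. For $c\ge2$, it follows that when the lowest level drives the system to saturation, the mean combined queue of the higher levels stays strictly longer than with a single server of the same total capacity.

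*MSC subject classification:* Primary: 90B22; secondary: 60K25

## 1. Introduction

This work solves the multi-server non-preemptive priority queue with a common constant service time. The model describes fixed-length packets on parallel unsynchronized channels, and jobs on a bank of fixed-cycle machines. It also describes a gate that admits at most $c$ clients in every time window of a given length.

There are $c$ servers and $K$ priority levels, level 1 being the highest. Level $k$ arrives in a Poisson stream of rate $\lambda_k>0$, independently of the other levels. Every service takes one unit of time and is never interrupted. No server rests while a client waits, and a freed server takes the earliest arrival of the highest level present. We write
$$\sigma_k\equiv\lambda_1+\dots+\lambda_k,\qquad \sigma_0\equiv0,\qquad \lambda\equiv\sigma_K,$$
and assume throughout that the traffic intensity $r=\lambda/c$ is less than one.

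Exact results for non-preemptive priorities mostly concern either one server or exponential service. Cobham [3] found the mean waiting times in both settings, and Kesten and Runnenburg [14] developed the single-server theory. For the M/M/$c$ queue with equal service rates, Cohen [4] obtained the two-level probability generating function (PGF). The waiting times were treated by Davis [6] and by Kella and Yechiali [13]. Gail et al. [9] allowed two unequal rates. Zuk and Kirszenblat [22, 24] extracted explicit probabilities from Cohen's PGF, and in [23] they gave a product formula for the PGF with any number of levels.

Without priorities, the M/D/$c$ queue goes back to Erlang, Pollaczek and Crommelin [5]; see Franx [8] and the account by Janssen and van Leeuwaarden [12]. With priorities, the mean waiting times have been approximated by Williams [21] and by Altinkemer et al. [1]. Laevens and Bruneel [16] solved a slotted model, in which all servers start and finish together. For the continuous-time model with $c\ge2$, we know of no earlier exact expression, even for the mean waiting times of two levels.

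The solution in [22] rests on the fact that $c$ busy exponential servers act as one fast server. Busy deterministic servers do not. They complete services in a periodic pattern, which is fixed by their residual service times when the last of them becomes occupied. Crommelin's method observes the system once per period, and so avoids this pattern. A priority rule depends on the whole pattern, because each completion selects among the clients present at that instant.

Some information on the pattern is available. Pack [19] studied the time to the $n$th departure from the M/D/$c$ queue. Knessl et al. [15] reduced the M/G/2 queue, with elapsed service times as supplementary variables, to an integral equation, and constant service is among their examples. We therefore claim no novelty for the law of the pattern when $c=2$.

Here we find this law for every $c$ (Theorem 2). It leads to the joint queue-length distribution (Theorem 1), and to the waiting-time transforms and the counterpart of Cobham's formula (Theorem 3). The integrals have dimension $c-1$ whatever the number of levels. The formulae are exact for all $c$, although direct quadrature will be economical only for a modest number of servers.

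## 2. Non-Preemptive Priority Queue

Let $0\le\sigma<c$, $\operatorname{Re}\theta\ge0$ and $\omega\equiv e^{2\pi\mathrm i/c}$. For $\ell=0,\dots,c-1$, consider the equation
$$w=\omega^\ell e^{-s/c},\qquad s\equiv\theta+\sigma(1-w). \tag{1}$$
Its right side maps the closed unit disc into itself, with derivative at most $\sigma/c$ in modulus. Hence there is exactly one solution $w_\ell(\sigma,\theta)$ in the disc. We write $s_\ell(\sigma,\theta)$ for the corresponding value of $s$.

The $w_\ell$ are non-zero, and they are distinct because $w$ determines $\omega^\ell$. They exhaust the solutions of $w^ce^s=1$ in the disc, and $w_0(\sigma,0)=1$. Lagrange inversion gives the familiar series (cf. [12])
$$w_\ell(\sigma,\theta)=\sum_{n=1}^\infty\frac{(n\sigma/c)^{n-1}}{n!}\,\omega^{\ell n}e^{-n(\theta+\sigma)/c}. \tag{2}$$
The no-wait probability does not depend on the priorities. Its classical value, which is recovered in Section 4, is
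$$P_{\rm NW}=(c-\lambda)\prod_{\ell=1}^{c-1}\frac1{1-w_\ell(\lambda,0)}. \tag{3}$$

A completion pattern is described by a *phase vector* $\mathbf t$ in the simplex
$$\Delta\equiv\{(t_1,\dots,t_{c-1}):0<t_1<\dots<t_{c-1}<1\}.$$
We extend it to all integer indices by $t_0=0$ and $t_{n+c}=t_n+1$. Matrix and vector indices run over $0,\dots,c-1$ and are read modulo $c$. We write $\mathbf e$ for the row $(1,0,\dots,0)$ and $\mathbf 1$ for the column of ones. Define
$$V(\sigma,\theta)\equiv\big[w_\ell^{\,j}e^{s_\ell t_j}\big]_{j,\ell},\qquad G(\sigma,\theta)\equiv V\operatorname{diag}[w_0,\dots,w_{c-1}]\,V^{-1}. \tag{4}$$
The inverse exists by Lemma 1 below. We also set
$$H(\sigma)\equiv G(\sigma,0),\qquad \pi(\sigma)\equiv\mathbf e\,V(\sigma,0)^{-1}. \tag{5}$$
Finally, with $H=H(\lambda)$ and $\pi=\pi(\lambda)$, the *phase density* is
$$m(\mathbf t)\equiv(c-\lambda)\lambda^{c-1}\sum_{(j_1,\dots,j_{c-1})}\pi_{j_1}H_{j_1j_2}H_{j_2j_3}\cdots H_{j_{c-1}0}, \tag{6}$$
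where the sum is over all orderings of $1,\dots,c-1$. For $c=1$, we take $\Delta$ to be one point of unit mass, and $m=1-\lambda$.

Let $Q_k$ be the stationary number of level-$k$ clients waiting, excluding those in service. Let $P(\mathbf n)$ be the probability that $\mathbf Q=(Q_1,\dots,Q_K)$ equals $\mathbf n$. For $k=0,\dots,K$, put
$$\theta_k\equiv\sum_{j>k}\lambda_j(1-z_j),\qquad G_k\equiv G(\sigma_k,\theta_k).$$

**Theorem 1.** *For all $c,K\ge1$ and $\lambda<c$, the joint PGF is*
$$\sum_{\mathbf n}P(\mathbf n)\,\mathbf z^{\mathbf n}=P_{\rm NW}+\frac{\lambda}{\theta_0}\int_\Delta d\mathbf t\;m(\mathbf t)\;\mathbf e\,M_KM_{K-1}\cdots M_1\,(I-G_0)\mathbf 1, \tag{7}$$
*where*
$$M_k\equiv(z_kI-G_k)(z_kI-G_{k-1})^{-1}.$$
*The identity holds whenever each $z_k$ satisfies $|z_k|<1$ and differs from all the $w_\ell(\sigma_{k-1},\theta_{k-1})$. In particular, it holds near $\mathbf z=\mathbf 0$.*

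The proof occupies the next three sections.

## 3. Periodic Queue

Fix $\mathbf t$ in the closure of $\Delta$. In the *periodic queue* of rate $\sigma<c$, clients arrive in a Poisson stream, and epoch $n$, at time $t_n$, removes one client if any is present. Coincident epochs act in order of index. An epoch is *idle* if it finds nobody. We write $A(x,x']$ for the number of arrivals in $(x,x']$.

This auxiliary model is familiar from time-division multiplexing [11]. The first two lemmas are standard in kind, $G$ being a first-passage matrix in the sense of Neuts [18].

### 3.1. First Passage

Start with an empty queue just after epoch $i$, and let $\nu>i$ be the first idle epoch.

**Lemma 1.** *The matrix $V(\sigma,\theta)$ is invertible, and*
$$G_{ij}(\sigma,\theta)=\mathbb E\big[e^{-\theta(t_\nu-t_i)};\ \nu\equiv j \bmod c\big].$$

*Proof.* Put $N_n\equiv1+A(t_i,t_n]-(n-i)$. For $i<n\le\nu$, this is the number of clients found by epoch $n$, and $\nu$ is its first zero. The event $\nu>i+pc$ requires at least $pc$ arrivals in $p$ units of time. Since $\sigma<c$, the tail of $\nu$ is geometrically bounded.

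Take a root $w=w_\ell$ and set $v_n\equiv w^ne^{st_n}$. This sequence has period $c$, because $w^ce^s=1$. The process
$$w^{N_n}v_n\,e^{-\theta(t_n-t_i)}=wv_i\cdot w^{A(t_i,t_n]}e^{\sigma(1-w)(t_n-t_i)} \tag{8}$$
is a martingale, and it is bounded for $n\le\nu$. Optional stopping gives
$$\mathbb E\big[e^{-\theta(t_\nu-t_i)}v_\nu\big]=wv_i .$$
Thus column $\ell$ of $V$ is an eigenvector of the first-passage matrix, with eigenvalue $w_\ell$. These eigenvalues are distinct, so the columns are independent and the matrix is given by (4). ∎

In particular, $H(\sigma)$ is stochastic. It is irreducible, since $H_{j,j+1}(\sigma)\ge e^{-\sigma}$. By (5), we have $\pi H=\pi$ and $\pi\mathbf 1=1$, so $\pi(\sigma)$ is its positive stationary vector.

### 3.2. Idle Probabilities

In the steady state, the number of clients found by epoch $j$ is
$$\max_{n<j}\big\{A(t_n,t_j]-(j-1-n)\big\}. \tag{9}$$

**Lemma 2.** *In the steady state, epoch $j$ is idle with probability $(c-\sigma)\pi_j(\sigma)$.*

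*Proof.* Let $q_j(z)$ be the PGF of (9), and let $u_j\equiv q_j(0)$. Put $v_n(z)\equiv z^ne^{\sigma(1-z)t_n}$. The passage from one epoch to the next gives
$$q_{n+1}v_{n+1}-q_nv_n=(z-1)u_nv_n .$$
Summing over one period, we obtain
$$\big(z^ce^{\sigma(1-z)}-1\big)\,q_0(z)=(z-1)\sum_{j=0}^{c-1}u_jv_j(z). \tag{10}$$
The sum on the right therefore vanishes at $z=w_\ell(\sigma,0)$ for $\ell\ge1$. Letting $z\to1$ shows that it equals $c-\sigma$ at $z=1$. Hence $uV(\sigma,0)=(c-\sigma)\mathbf e$. ∎

### 3.3. Phase Derivatives

Write $\partial_k\equiv\partial/\partial t_k$ for $1\le k\le c-1$, and abbreviate $H=H(\sigma)$, $\pi=\pi(\sigma)$.

**Lemma 3.** *On $\Delta$, we have $\partial_k\pi_j=\sigma\pi_k(H_{kj}-\delta_{kj})$. If $i\ne k$ and $j\ne k$, then $\partial_kH_{ij}=\sigma H_{ik}H_{kj}$.*

*Proof.* Let $E_k$ be the matrix whose only non-zero entry is a one in position $(k,k)$. Only row $k$ of $V=V(\sigma,0)$ depends on $t_k$, and $s_\ell=\sigma(1-w_\ell)$. Thus
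$$\partial_kV=\sigma E_k(I-H)V,\qquad \partial_kV^{-1}=\sigma V^{-1}E_k(H-I).$$
It follows that
$$\partial_k\pi=\sigma\pi E_k(H-I),\qquad \partial_kH=\sigma E_k(I-H)H+\sigma HE_k(H-I).$$
The stated identities are entries of these two equations. ∎

## 4. Phase Distribution

We return to the M/D/$c$ queue. Let $\alpha_n$ be the $n$th arrival time and $b_n$ the time of the $n$th service start, regardless of level. Services finish in the order in which they begin. The $n$th start thus occurs as soon as there have been $n$ arrivals and $n-c$ completions, so that $b_n=\max\{\alpha_n,\,b_{n-c}+1\}$. The stationary solution, constructed as in Loynes [17], is
$$b_n=\max_{p\ge0}\{\alpha_{n-pc}+p\}. \tag{11}$$
The maximum is attained almost surely, because $\lambda<c$. Consequently, $b_n$ is strictly increasing in $n$. The stationary system empties infinitely often in the past, so the priority rule also determines the composition of its queue.

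A *full busy period* is a maximal interval during which all servers are occupied. It is opened by an arrival that finds exactly $c-1$ clients.

**Theorem 2.** *In the stationary M/D/$c$ queue with $\lambda<c$, the probability that an arrival opens a full busy period, with the ordered residual service times of the other servers lying in $d\mathbf t$, is $m(\mathbf t)\,d\mathbf t$.*

*Proof.* Take a typical arrival at $\alpha_0=0$. The earlier arrivals form a Poisson stream on the negative axis. For $j=0,\dots,c-1$, put
$$R_j\equiv b_{j-c}+1=\max_{p\ge1}\{\alpha_{j-pc}+p\}.$$
The arrival finds a free server when $R_0\le0$, and in that case $R_{c-1}<b_0+1=1$. Up to a null event, it opens a full busy period exactly when
$$R_0\le0,\qquad (R_1,\dots,R_{c-1})\in\Delta .$$
The residual service times of the other servers are then $R_1,\dots,R_{c-1}$.

Let $\mathbf t$ lie in the closure of $\Delta$. Since $t_j-p=t_{j-pc}$, we have
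$$\{R_j\le t_j\ \text{for } 0\le j<c\}=\{\alpha_n\le t_n\ \text{for all } n<0\}.$$
The inequality $\alpha_n\le t_n$ says that at most $-1-n$ arrivals fall in $(t_n,0)$. By (9), these inequalities hold together exactly when epoch 0 is idle in the periodic queue fed by the same earlier arrivals. Lemma 2 now gives
$$\Pr(R_0\le0,\ R_1\le t_1,\dots,R_{c-1}\le t_{c-1})=(c-\lambda)\,\pi_0(\lambda). \tag{12}$$

The right side is smooth in $\mathbf t$. Taking differences over boxes contained in $\Delta$, we see that the required density is
$$(c-\lambda)\,\partial_1\cdots\partial_{c-1}\pi_0(\lambda).$$

To evaluate it, associate the product $\pi_{j_1}H_{j_1j_2}\cdots H_{j_p0}$ with the list $(j_1,\dots,j_p,0)$, and $\pi_0$ with the list $(0)$. Suppose that $k$ is absent from the list. By Lemma 3, the action of $\partial_k$ on the first factor places $k$ at the front. Its action on a factor $H_{ij}$ inserts $k$ between $i$ and $j$. Each insertion carries a factor $\lambda$. Applying $\partial_1,\dots,\partial_{c-1}$ in turn produces every ordering of $1,\dots,c-1$ exactly once, which gives (6). ∎

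Equation (12) also yields (3). At $\mathbf t=(1,\dots,1)$, its left side is $P_{\rm NW}$. There, the relation $\pi V=\mathbf e$ says that the polynomial
$$\pi_0w^{c-1}+\sum_{j=1}^{c-1}\pi_jw^{j-1}$$
vanishes at $w_1,\dots,w_{c-1}$ and equals one at $w=1$. Hence $\pi_0\prod_{\ell\ge1}(1-w_\ell)=1$.

Now suppose that a full busy period opens at time 0 with phase vector $\mathbf t$. The queue is empty, and later arrivals are independent of the past. Completions occur at $t_1,t_2,\dots$ until one of them finds nobody waiting. The waiting clients therefore form a periodic queue of rate $\lambda$, stopped at its first idle epoch $\nu$.

Nobody waits outside the full busy periods. Campbell's formula [2] thus gives, for bounded or non-negative $\phi$,
$$\mathbb E\,\phi(\mathbf Q)=P_{\rm NW}\,\phi(\mathbf 0)+\lambda\int_\Delta d\mathbf t\;m(\mathbf t)\;\mathbb E_{\mathbf t}\!\int_0^{t_\nu}\!dx\;\phi(\mathbf Q(x)). \tag{13}$$
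Here $\mathbb E_{\mathbf t}$ refers to the periodic queue started empty at epoch 0, with removals made according to priority.

## 5. Joint Distribution

### 5.1. Product Formula

It remains to evaluate the inner expectation in (13). The result is a matrix counterpart of the scalar product in [23]. Related first-passage decompositions for single-server priority systems appear in [7, 20].

*Proof of Theorem 1.* Call an epoch $n\in\{1,\dots,\nu\}$ *$k$-free* if it finds no client of levels $1,\dots,k$. Every epoch is 0-free, and we declare epoch 0 to be $k$-free for all $k$. Let $\mathbf Q^-_n$ and $\mathbf Q^+_n$ be the queue vectors just before and just after epoch $n$, with $\mathbf Q_0^+=\mathbf 0$.

For $\mathbf z$ in the closed unit polydisc, define row vectors by
$$(X_k)_j\equiv\mathbb E_{\mathbf t}\sum_{0\le n<\nu}\mathbf z^{\mathbf Q_n^+},\qquad (Y_k)_j\equiv\mathbb E_{\mathbf t}\sum_{0<n\le\nu}\mathbf z^{\mathbf Q_n^-},$$
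where both sums are restricted to $k$-free epochs with $n\equiv j \bmod c$. They converge because $\mathbb E_{\mathbf t}\nu<\infty$. The only $K$-free epochs are 0 and $\nu$, so $X_K=\mathbf e$.

Each $k$-free epoch $n<\nu$ has a next $k$-free epoch $n'\le\nu$, and this pairs the terms of $X_k$ with those of $Y_k$. After epoch $n$, the top $k$ levels together form an initially empty periodic queue of rate $\sigma_k$, whose first idle epoch is $n'$. No lower-level client is removed strictly between $n$ and $n'$. Given $n'$, the lower-level arrivals in this interval have PGF $e^{-\theta_k(t_{n'}-t_n)}$. By Lemma 1,
$$Y_k=X_kG_k .$$

An epoch removes a level-$k$ client exactly when it is $(k-1)$-free but not $k$-free. Neither 0 nor $\nu$ is of this kind. Hence
$$Y_{k-1}-Y_k=z_k(X_{k-1}-X_k).$$
Eliminating the $Y$ vectors, we obtain
$$X_{k-1}(z_kI-G_{k-1})=X_k(z_kI-G_k),\qquad k=1,\dots,K. \tag{14}$$
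Under the conditions of the theorem, this gives $X_0=\mathbf eM_K\cdots M_1$.

Only arrivals occur between epochs $n$ and $n+1$. The conditional mean of the integral of $\mathbf z^{\mathbf Q(x)}$ over this interval is therefore
$$\mathbf z^{\mathbf Q_n^+}\,\frac{1-e^{-\theta_0(t_{n+1}-t_n)}}{\theta_0}.$$
By Lemma 1 with $\sigma=0$, the fraction is entry $n$ of $(I-G_0)\mathbf 1/\theta_0$. Summing over $n<\nu$ and substituting in (13) gives (7). ∎

### 5.2. Recurrence

The individual probabilities can be extracted in finitely many steps. As in [22], we start from a quadratic recurrence for the roots. Taylor coefficients at the origin are denoted by a bracketed superscript.

For $k<K$, the matrix $G_k$ depends on $\mathbf z$ only through $\beta=\sum_{j>k}\lambda_jz_j$. Differentiation of (1) gives $(c-\sigma_kw)\,dw/d\beta=w$. The coefficients of each root, in powers of $\beta$, thus satisfy
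$$\big(c-\sigma_kw^{[0]}\big)\,w^{[n]}=\frac{w^{[n-1]}}{n}+\frac{\sigma_k}{2}\sum_{p=1}^{n-1}w^{[p]}w^{[n-p]}, \tag{15}$$
with $w^{[0]}=w_\ell(\sigma_k,\lambda-\sigma_k)$. The coefficients of $V$ and $G_k$ follow from (4) by power-series arithmetic. The matrix $G_K$ is independent of $\mathbf z$.

Let $\boldsymbol\epsilon_k$ be the $k$th unit multi-index. Equating coefficients of $\mathbf z^{\mathbf n}$ in (14), we find
$$X_{k-1}^{[\mathbf n]}G_{k-1}^{[\mathbf 0]}=X_{k-1}^{[\mathbf n-\boldsymbol\epsilon_k]}-X_k^{[\mathbf n-\boldsymbol\epsilon_k]}+\sum_{\mathbf p\le\mathbf n}X_k^{[\mathbf p]}G_k^{[\mathbf n-\mathbf p]}-\sum_{\mathbf p\le\mathbf n,\ \mathbf p\ne\mathbf n}X_{k-1}^{[\mathbf p]}G_{k-1}^{[\mathbf n-\mathbf p]}, \tag{16}$$
where terms with a negative index vanish. Since the roots are non-zero, $G_{k-1}^{[\mathbf 0]}$ is invertible. Starting from $X_K=\mathbf e$, equation (16) determines $X_0^{[\mathbf n]}$ from coefficients of order at most $\mathbf n$.

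**Corollary 1.** *For every $\mathbf n$, the quantity $P(\mathbf n)-P_{\rm NW}\delta_{\mathbf n\mathbf 0}$ is the integral over $\Delta$ of a rational function of the $t_j$ and the exponentials*
$$\exp\{s_\ell(\sigma_k,\lambda-\sigma_k)\,t_j\},\qquad 0\le\ell<c,\quad 0\le k\le K.$$
*This function is obtained in finitely many steps from (15) and (16), and it has no singularity on the closure of $\Delta$.*

*Proof.* By (13), we may extract coefficients under the integral sign in (7). Each Taylor coefficient of an entry of $V$ is one of the stated exponentials times a polynomial in $t_j$. The only $\mathbf t$-dependent divisors in the construction are the determinants of the matrices $V(\sigma_k,\lambda-\sigma_k)$. By Lemma 1, these do not vanish on the closure of $\Delta$. ∎

## 6. Waiting Times

The marginal quantities need only the mean numbers of $k$-free epochs. Let $\eta$ be the column with entries
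$$\eta_j\equiv j-ct_j .$$
These are periodic in $j$, and measure the departure of the phases from equal spacing. For $0\le\sigma\le\lambda$, define
$$T\equiv\frac{1-\mathbf eH(\lambda)\eta}{c-\lambda},\qquad y(\sigma)\equiv[1+(\lambda-\sigma)T]\,\pi(\sigma)+\mathbf e\,[I-H(\lambda)]\,J(\sigma), \tag{17}$$
where, with $V$ and the roots evaluated at $(\sigma,0)$,
$$J(\sigma)\equiv V\operatorname{diag}\big[0,(1-w_1)^{-1},\dots,(1-w_{c-1})^{-1}\big]V^{-1}.$$

**Lemma 4.** *We have $T=\mathbb E_{\mathbf t}\,t_\nu$. When all the $z_j$ equal one, $X_k=y(\sigma_k)$.*

*Proof.* Set all the $z_j$ equal to one. The $k$-free epochs among $1,\dots,\nu-1$ are those that remove clients of the levels $k+1,\dots,K$. Every client arriving before $t_\nu$ is removed before $t_\nu$. Wald's identity therefore gives
$$X_k\mathbf 1=1+(\lambda-\sigma_k)\,\mathbb E_{\mathbf t}\,t_\nu .$$
For $k=0$, the left side is $\mathbb E_{\mathbf t}\nu=c\,\mathbb E_{\mathbf t}t_\nu+\mathbf eH(\lambda)\eta$. This proves the first assertion.

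Next, (14) gives $X_k[I-H(\sigma_k)]=\mathbf e[I-H(\lambda)]$. This fixes components $1,\dots,c-1$ of $X_kV(\sigma_k,0)$, while component 0 is $X_k\mathbf 1$. Multiplication by $V^{-1}$ gives (17). ∎

### 6.1. Transforms and Means

**Theorem 3.** *Let $W_k$ be the stationary waiting time of level $k$, and put $\Gamma\equiv G(\sigma_{k-1},\theta)$. Then*
$$\mathbb E\,e^{-\theta W_k}=P_{\rm NW}+\lambda\int_\Delta d\mathbf t\;m\;y(\sigma_k)\,[\Gamma-H(\sigma_k)]\,[(\lambda_k-\theta)I-\lambda_k\Gamma]^{-1}\mathbf 1. \tag{18}$$
*This holds for $\operatorname{Re}\theta>0$, apart from removable singularities at $\theta=\lambda_k[1-w_\ell(\sigma_k,0)]$, $\ell\ge1$. Moreover,*
$$\lambda_k\,\mathbb EW_k=\mathbb EQ_k=F(\sigma_k)-F(\sigma_{k-1}), \tag{19}$$
*where*
$$F(\sigma)\equiv\frac{\lambda}{c-\sigma}\int_\Delta d\mathbf t\;m\,\Big[\big(c-\tfrac12\lambda\big)T+y(\sigma)\eta-\tfrac12\sum_{j=0}^{c-1}H_{0j}(\lambda)(1-\eta_j)^2\Big]. \tag{20}$$

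*Proof.* The wait of a level-$k$ client is independent of later level-$k$ arrivals. Those who arrive during the wait are exactly the level-$k$ clients left in the queue when its service starts. Their number has PGF $\mathbb Ee^{-\theta W_k}$, with $\theta=\lambda_k(1-z)$.

Set $z_k=z\in(0,1)$ and all the other variables equal to one. Counting level-$k$ service starts per unit time gives
$$\lambda_k\,\mathbb Ee^{-\theta W_k}=\lambda_kP_{\rm NW}+\lambda\int_\Delta d\mathbf t\;m\,(X_{k-1}-X_k)\mathbf 1 .$$
The vector $X_k$ does not depend on $z_k$, so it equals $y(\sigma_k)$. Equation (14) becomes
$$(X_{k-1}-X_k)(zI-\Gamma)=y(\sigma_k)[\Gamma-H(\sigma_k)],$$
which proves (18) for $0<\theta<\lambda_k$, wherever the inverse exists.

For any $\theta$ in the right half-plane, the inverse can fail to exist only if $z=1-\theta/\lambda_k$ is one of the $w_\ell(\sigma_{k-1},\theta)$. In that case $|z|\le1$ and $z^ce^{\sigma_k(1-z)}=1$, so $\theta$ is one of the listed points. Analytic continuation completes the proof of (18).

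For the means, put $\sigma=\sigma_k$ and let $n(x)$ be the index of the latest epoch up to time $x$. On $[0,t_\nu]$, consider
$$Z_k(x)\equiv Q_1(x)+\dots+Q_k(x)+n(x)-cx .$$
This process starts at 0 and ends at $\eta_\nu$. It falls at rate $c$ and rises by one at each arrival of the top $k$ levels. At a $k$-free epoch $n\ge1$, it jumps from $\eta_n-1$ to $\eta_n$. It does not change at any other epoch.

Balancing the mean changes of $Z_k^2$ gives
$$\mathbb E_{\mathbf t}\eta_\nu^2=\sigma T-2(c-\sigma)\,\mathbb E_{\mathbf t}\!\int_0^{t_\nu}\!Z_k\,dx+\mathbb E_{\mathbf t}\!\!\sum_{\substack{0<n\le\nu\\ n\ k\text{-free}}}\!\!(2\eta_n-1).$$
All terms are finite, because $|Z_k|\le\nu+c$ and $\nu$ has a geometrically bounded tail. By Lemma 4 and $\eta_0=0$, the last term equals
$$2y(\sigma)\eta-1-(\lambda-\sigma)T+2\,\mathbb E_{\mathbf t}\eta_\nu .$$
On rearranging, we obtain
$$(c-\sigma)\,\mathbb E_{\mathbf t}\!\int_0^{t_\nu}\!(Z_k+1)\,dx=\big(c-\tfrac12\lambda\big)T+y(\sigma)\eta-\tfrac12\mathbb E_{\mathbf t}(1-\eta_\nu)^2 .$$
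The right side is the bracket in (20). Since $Z_k-Z_{k-1}=Q_k$, equation (19) follows from (13) and Little's law. ∎

### 6.2. Two Servers

For $c=2$, the matrices can be eliminated. Put $t_1=\tfrac12+\xi$, and let $\kappa=\kappa(\sigma)\ge0$ solve
$$2\kappa=\sigma(1+e^{-\kappa}).$$
Then $w_1(\sigma,0)=-e^{-\kappa}$, and (4) and (5) give
$$\pi(\sigma)=\tfrac12(1+\tanh\kappa\xi,\ 1-\tanh\kappa\xi),\qquad I-H(\sigma)=(1+e^{-\kappa})\,[I-\mathbf 1\pi(\sigma)].$$
Write $a\equiv\kappa(\lambda)$ and $p\equiv H_{01}(\lambda)=(a/\lambda)(1-\tanh a\xi)$. We find
$$m=\tfrac12(2-\lambda)\,a\operatorname{sech}^2a\xi,\qquad T=\frac{1+2\xi p}{2-\lambda}. \tag{21}$$
The even part of $\lambda mT$ is
$$h(\xi)\equiv\tfrac12a\,(\lambda-2a\xi\tanh a\xi)\operatorname{sech}^2a\xi .$$
By (13) with $\phi=1$, its integral over $|\xi|<\tfrac12$ is $1-P_{\rm NW}$.

Since $\eta=(0,-2\xi)^{\mathsf T}$, the bracket in (20) reduces to
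$$T-(2-\sigma)T\xi\,(1-\tanh\kappa\xi)+\xi p\,\big(\tanh\tfrac12\kappa-2\xi\tanh\kappa\xi\big).$$
We subtract $F(0)$ and discard the odd part of the integrand. With $\sigma=\sigma_k$, the result is
$$\begin{aligned}\mathbb E[Q_1+\dots+Q_k]={}&\frac{\sigma(1-P_{\rm NW})}{2(2-\sigma)}+\int_{-1/2}^{1/2}d\xi\;h(\xi)\,\xi\tanh\kappa\xi\\&-\frac{(2-\lambda)a^2}{2(2-\sigma)}\int_{-1/2}^{1/2}d\xi\;\frac{\xi\tanh a\xi}{\cosh^2a\xi}\,\big(\tanh\tfrac12\kappa-2\xi\tanh\kappa\xi\big).\end{aligned} \tag{22}$$

### 6.3. Limiting Cases

As $\lambda\to0$, the matrix $H(\lambda)$ tends to the cyclic shift. Only the increasing ordering survives in (6), so that $m\sim\lambda^{c-1}$ and the phases become uniform on $\Delta$.

At the opposite extreme, one might expect the $c$ servers to behave as one server with service time $1/c$. For that system, Cobham's formula gives
$$\mathbb E[Q_1+\dots+Q_k]\to\frac{\sigma_k}{2(c-\sigma_k)}$$
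as $\lambda\to c$, for $k<K$. This value is always too small.

**Corollary 2.** *Let $c,K\ge2$. Fix $\lambda_1,\dots,\lambda_{K-1}$ with $\sigma_{K-1}<c$, and let $\lambda\uparrow c$. Then $\lambda mT$ converges uniformly to a probability density $h_*$ on $\Delta$. For $1\le k<K$,*
$$\mathbb E[Q_1+\dots+Q_k]\to\frac{\sigma_k}{2(c-\sigma_k)}+\int_\Delta d\mathbf t\;h_*\,[\pi(\sigma_k)-\pi(0)]\,\eta, \tag{23}$$
*and the integral is strictly positive.*

*Proof.* At $\theta=0$, the terms of (2) are $O(n^{-3/2})$, uniformly for $0\le\sigma\le c$. The roots therefore have limits at $\sigma=c$. These still solve (1), and so remain distinct.

The proof of Lemma 1 applies at $\sigma=c$, since $\nu$ is still finite almost surely by the recurrence of a zero-mean random walk. Hence $V(c,0)$ is invertible on the compact closure of $\Delta$. It follows that $m/(c-\lambda)$ and $(c-\lambda)T$ converge uniformly, and so does $\lambda mT$. Its integral is $1-P_{\rm NW}$, which tends to one by (3).

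For fixed $\sigma<c$, equation (17) gives $y(\sigma)=(c-\sigma)T\pi(\sigma)+O(1)$. Since $m\to0$ uniformly,
$$F(\sigma)\to\frac{c}{2(c-\sigma)}+\int_\Delta d\mathbf t\;h_*\,\pi(\sigma)\eta .$$
This proves (23).

For the positivity, fix $\sigma\in(0,c)$ and $\mathbf t\in\Delta$ with $\eta\ne0$. Keeping $\eta$ fixed, move the phases along the segment
$$t_j(\varepsilon)=(j-\varepsilon\eta_j)/c,\qquad 0\le\varepsilon\le1,$$
which runs from equal spacing to $\mathbf t$. At $\varepsilon=0$, symmetry and Lemma 2 show that $\pi(\sigma)$ is uniform, as is $\pi(0)$ for all phases. By Lemma 3, together with $\eta_0=0$ and $\pi H=\pi$,
$$\frac{d}{d\varepsilon}\,\pi(\sigma)\eta=\frac\sigma c\sum_i\pi_i\eta_i\,[(I-H)\eta]_i=\frac{\sigma}{2c}\sum_{i,j}\pi_iH_{ij}(\eta_i-\eta_j)^2 .$$
This is positive, because $H$ is irreducible, $\pi$ is positive and $\eta$ is not constant. Thus $[\pi(\sigma)-\pi(0)]\eta>0$ everywhere on $\Delta$, except at the single point of equal spacing. ∎

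As an illustration, take $c=2$ and then let $\lambda_1\to0$. The limiting mean wait of the top level is
$$\frac14+\int_{-1/2}^{1/2}d\xi\;a\,\xi^2(1-a\xi\tanh a\xi)\operatorname{sech}^2a\xi\approx0.3165,\qquad a=1+e^{-a}.$$
The single fast server gives $0.25$.

## 7. Consistency Tests

The following analytical checks compare the results with classical formulae that were not used in the proofs.

### 7.1. Single-Server Test

For $c=1$, we have $m=1-\lambda$, $\eta=0$ and $T=1/(1-\lambda)$. Thus $F(\sigma)=\lambda/[2(1-\sigma)]$, and (19) becomes Cobham's result
$$\mathbb EW_k=\frac{\lambda}{2(1-\sigma_{k-1})(1-\sigma_k)} .$$
If also $K=1$, then (18) reduces to the Pollaczek–Khinchine transform $(1-\lambda)\theta/(\theta-\lambda+\lambda e^{-\theta})$.

### 7.2. Aggregation Test

Take $c=2$ and put $\gamma\equiv1/(1+e^{-a})$, so that $P_{\rm NW}=(2-\lambda)\gamma$. For $k=K$, we have $\kappa=a$. The two integrands in (22) then combine into $\tfrac12a^2\xi\tanh a\xi\operatorname{sech}^2a\xi$. Integration gives
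$$\mathbb E[Q_1+\dots+Q_K]=\gamma+\frac{\lambda^2-2}{2(2-\lambda)},$$
which is the known mean queue length of the M/D/2 system.

### 7.3. Empty-Queue Test

Again take $c=2$, and let $p_n$ be the probability of $n$ clients in the system. Crommelin's solution gives
$$p_0=(2-\lambda)(1-\gamma),\qquad p_1=(2-\lambda)(2\gamma-1),\qquad p_0+p_1+p_2=e^\lambda p_0 .$$
From (21), the integral of $m$ is $p_1$, and its value at $\xi=\pm\tfrac12$ is $\lambda p_0$.

At $\mathbf z=\mathbf 0$, the matrix product in (7) telescopes to $H(\lambda)G_0^{-1}$, whatever the value of $K$. Taking the even part of the integrand, we find
$$p_2=\int_{-1/2}^{1/2}d\xi\,\Big[\frac{e^{\lambda/2}}{\lambda}\frac{d}{d\xi}(m\sinh\lambda\xi)-m\Big]=(e^\lambda-1)p_0-p_1,$$
as required.

## 8. Conclusions

The stable M/D/$c$ queue with non-preemptive priorities and a common service time has been solved for all numbers of servers and levels. The periodic queue enters twice. Looking forward from the start of a full busy period, it describes the waiting clients. Looking backward, its idle probability is the joint distribution function of the server phases. The second observation is what closes the problem.

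The phase density is the same for every non-preemptive order of service that keeps the servers working, and the Appendix gives two further applications. We have not studied the rounding behaviour of the recurrences, or efficient integration for large $c$. Unequal constant service times lie outside the method, since (11) then fails.

## Appendix. Full Busy Period and Last-Come, First-Served

Let $\operatorname{Re}\theta>0$ and $G=G(\lambda,\theta)$. By Theorem 2 and Lemma 1, the length $B$ of a typical full busy period has transform
$$\mathbb E\,e^{-\theta B}=\frac{\int_\Delta d\mathbf t\;m\;\mathbf eG\mathbf 1}{\int_\Delta d\mathbf t\;m}.$$

Now consider a single level under non-preemptive last-come, first-served. A client arriving at time $x\in(t_n,t_{n+1})$ in a full busy period enters service at the first idle epoch of a periodic queue started empty at $x$. Let $g(x)$ be the row vector of transforms of this wait, resolved by the index of that epoch modulo $c$. The martingale (8), started at $x$, gives
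$$[g(x)V(\lambda,\theta)]_\ell=w_\ell^{\,n+1}e^{s_\ell x}.$$
Its integral over $(t_n,t_{n+1})$ is $(V_{n+1,\ell}-w_\ell V_{n\ell})/s_\ell$. Since $H(0)$ is the cyclic shift, the integral of $g$ is row $n$ of
$$[H(0)-G]\,[\theta I+\lambda(I-G)]^{-1}.$$
By Lemma 4, the mean numbers of such intervals in a full busy period are the entries of $y(0)$. Poisson arrivals see time averages, so Campbell's formula gives the waiting-time transform
$$\mathbb E\,e^{-\theta W}=P_{\rm NW}+\lambda\int_\Delta d\mathbf t\;m\;y(0)\,[H(0)-G]\,[\theta I+\lambda(I-G)]^{-1}\mathbf 1 .$$
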